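# Differentially Private Learning of Boolean Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many classifiers are built by feeding the predictions of $k$ simple classifiers into a Boolean function. Without privacy, the number of examples needed to learn such a combination is at most the sum of the numbers needed for its parts, up to a logarithmic factor. Under approximate differential privacy, existing reductions learn the parts one after another and lose a further polynomial factor in $k$. We remove this factor. If the parts can be learned privately to constant error from $m_1,\dots,m_k$ examples, then every Boolean combination of them can be learned to error $\alpha$, with privacy parameter $\varepsilon$, from
$$O\!\left(\frac{m_1+\dots+m_k}{\alpha\varepsilon}\,\log^5\frac{ek}{\alpha\varepsilon}\right)$$
examples. A lower bound that applies to every tuple of nontrivial finite classes with disjoint supports shows that this is optimal up to the logarithmic factor. The main tool is a single exponential mechanism that assigns each example to at most one part and guesses its unobserved label for that part.

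## 1 Introduction

Combining simple rules is a standard way to build a classifier. Decision trees, intersections of halfspaces, and majority votes all have this form. The data used to fit them is often sensitive. Suppose, for instance, that a hospital readmits a patient whenever one of $k$ measurements exceeds an unknown threshold. A record says whether the patient was readmitted, but not which measurement was responsible. An exact fit to the records may place each threshold at the measurement of a particular patient, so publishing the classifier would expose that patient.

Private PAC learning [16] prevents this by requiring the learner to satisfy differential privacy [10]. Private learners have been designed for many basic classes, often with considerable effort. One would like to reuse them when those classes appear as parts of a larger model.

We study the cost of this reuse. Given classes $\mathcal H_1,\dots,\mathcal H_k$ and a function $G:\{0,1\}^k\to\{0,1\}$, the goal is to privately learn
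$$G(\mathcal H_1,\dots,\mathcal H_k)=\{x\mapsto G(c_1(x),\dots,c_k(x)) \mid c_i\in\mathcal H_i\}$$
using a private learner for each $\mathcal H_i$. Alon, Beimel, Moran, and Stemmer [1] asked how the sample complexity of this task scales. Without privacy [9] and with pure privacy [4], the costs of the parts add, up to logarithmic factors.

For approximate privacy, the known bounds are polynomially larger. Existing reductions learn one part at a time. Their errors accumulate, so each part must be learned to error about $\alpha/k$, and the $k$ steps must also share either the data or the privacy budget. Suppose that each part has VC dimension $v$ and can be learned privately to error $\tau$ from about $m/\tau$ examples. The best previous bound, due to Karni and Tsfadia [15], is then $\widetilde O\big((k^{3/2}m+k^{5/2}v)/(\alpha\varepsilon)\big)$. We show that $\widetilde O(km/(\alpha\varepsilon))$ examples suffice.

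### 1.1 Contributions

Suppose that $\mathcal H_i$ has a $(1,\delta)$-differentially private learner with expected error at most $1/100$ that uses $m_i$ examples. Let $M=\sum_i m_i$.

1. We give a mechanism that runs all $k$ learners on examples whose labels for the individual parts are unobserved (Sections 3.1 and 3.2). It does not divide the privacy budget among the learners.
2. We use this mechanism to construct *JointBoost*, an $(\varepsilon,\varepsilon\delta)$-differentially private learner for $G(\mathcal H_1,\dots,\mathcal H_k)$ that uses $O\big(\frac{M}{\alpha\varepsilon}\log^5\frac{ek}{\alpha\varepsilon}\big)$ examples (Section 3.3, Theorem 1). The overhead does not depend on $G$, $\delta$, or the domain. Agnostic learning costs only the non-private sample complexity in addition.
3. We prove that $\Omega(M/(\alpha\varepsilon))$ examples are necessary to learn the disjunction of any nontrivial finite classes with disjoint supports, when the $m_i$ are optimal (Section 4, Theorem 2).

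Section 5 applies the upper bound to decision trees. All results concern sample complexity. JointBoost is not computationally efficient, and in general it is improper.

### 1.2 Related Work

Alon et al. [1] proved the first closure theorem for approximately private learning. At constant privacy, their bound contains the sum of the component costs and a term $\widetilde O(k^3d/\alpha^2)$, where $d$ is the VC dimension of the combined class. Karni and Tsfadia [15] obtained
$$\widetilde O\Big(\frac{\sqrt k}{\varepsilon}\max\Big\{\frac{kv_*}{\alpha},\ \max_i m_i\Big(\frac{\alpha}{80k}\Big)\Big\}\Big).$$
Here $m_i(\tau)$ is the cost of learning $\mathcal H_i$ to error $\tau$, and $v_*$ is the largest VC dimension among the parts and the combined class. Their theorem takes proper learners and returns a proper learner. Ours, like that of [1], allows improper learners on both sides. Both earlier reductions build on the relabeling method of Beimel, Nissim, and Stemmer [3], as does ours. For $k=1$, Li, Wang, and Ye [17] give a near-optimal reduction from agnostic to realizable private learning.

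Nearly linear dependence on the number of parts was known for axis-aligned rectangles [21, 7], where a positive example reveals the label of every part. It also follows from [13, 20] if the private sample complexity of a part is replaced by its Littlestone dimension. That replacement can be costly: for thresholds on $N$ points, it turns roughly $\log^*N$ into $\log N$. Two recent papers characterize private sample complexity for inverse-polynomial $\delta$ [22, 24]. We do not use these characterizations and do not know of a linear closure bound derived from them. Direct-sum lower bounds for copies of the threshold class appear in [6, 23].

Our proof uses several other existing techniques. Gillenwater, Joseph, and Kulesza [14] select many quantiles with one exponential mechanism [19], whose sensitivity stays constant because each record lies in only one cell. We use disjoint cells for the same purpose. The minimum in Equation (3) is a variant of the extension formula of Borgs, Chayes, Smith, and Zadik [5]. Section 3.3 uses boosting with a potential that gives up on hard examples, as in [12], and our generalization arguments use sample compression [18].

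## 2 Preliminaries

We take the domain $\mathcal X$ to be countable to avoid questions of measurability. An example is a pair $z=(x,y)\in\mathcal X\times\{0,1\}$. Two samples of the same length are *neighbors* if they differ in at most one position.

**Definition 1** ([10, 11])**.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private, or $(\varepsilon,\delta)$-DP, if all neighbors $S,S'$ and events $E$ satisfy
$$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta .$$

We need only the basic form of composition.

**Lemma 1** (see [11])**.** The adaptive composition of $T$ algorithms that are each $(\varepsilon,\delta)$-DP is $(T\varepsilon,T\delta)$-DP.

We will run private algorithms on resampled data. The next lemma is a version of amplification by sampling with replacement [6]. Its proof, like the others omitted from the main text, is in Appendix A.

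**Lemma 2.** Let $\mathcal A$ be $(\varepsilon,\delta)$-DP on samples of length $m$, and let $\mu,\mu'$ be distributions at total variation distance at most $\rho$. For every event $E$,
$$\Pr_{S\sim\mu^m}[\mathcal A(S)\in E]\le e^{m\rho(e^\varepsilon-1)}\Big(\Pr_{S\sim\mu'^m}[\mathcal A(S)\in E]+m\rho\delta\Big).$$

For a classifier $g$, let $\mathrm{err}_{\mathcal D}(g)=\Pr_{(x,y)\sim\mathcal D}[g(x)\ne y]$, and let $\mathrm{mist}_S(g)$ be the number of its mistakes on $S$. A distribution $\mathcal D$ is *realizable* by $\mathcal H$ if some member of $\mathcal H$ has error zero. All classes are nonempty.

**Definition 2.** An algorithm is an *$\alpha$-learner* for $\mathcal H$ if, given i.i.d. examples from any distribution realizable by $\mathcal H$, it returns a classifier with expected error at most $\alpha$. A *base learner* is a $(1,\delta)$-DP $\frac1{100}$-learner that uses at least one example.

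Here $\delta\ge0$ is fixed throughout. As usual, privacy must hold on all samples, including those that are not realizable. Finally, we recall two generalization bounds.

**Lemma 3.** Let $P_n$ be the empirical measure of $n$ independent draws from $P$, and let $\mathcal E$ be a family of sets.

(a) ([2]) If $\mathcal E$ has at most $K$ traces on any $2n$ points, then with probability at least $1-\beta$, every $E\in\mathcal E$ satisfies $P(E)\le 2P_n(E)+4\ln(4K/\beta)/n$.

(b) (see [8]) If $\mathcal E$ has VC dimension $d$, then $\mathbb E\sup_{E\in\mathcal E}(P(E)-P_n(E))=O(\sqrt{d/n})$.

## 3 JointBoost

Fix base learners $\mathcal A_1,\dots,\mathcal A_k$ that use $m_1,\dots,m_k$ examples, and let $M=\sum_i m_i$. Write $\mathcal C=\mathcal H_1\times\dots\times\mathcal H_k$, and write $c(x)=(c_1(x),\dots,c_k(x))$ for $c\in\mathcal C$. The input is a sample $S=(z_1,\dots,z_n)$ with $z_j=(x_j,y_j)$.

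Section 3.1 describes a natural way to give every base learner a labeled sample, and the obstacle to proving it private. Section 3.2 modifies the sampling weights to obtain privacy. Section 3.3 repeats the resulting procedure for logarithmically many rounds.

For $\varepsilon\in(0,1]$, let $T$ be the least odd integer that is at least $\log_2(kn/M)$, and set
$$L=\ln\frac{9kn}{M},\qquad \lambda=\frac{\varepsilon}{6T},\qquad p=\frac{\lambda}{4L},\qquad \theta=\frac Mn .$$
We assume that $n\ge M$ and $n\ge48ML^2/\varepsilon$. Then
$$L\ge2,\qquad T\le2L,\qquad \theta\le p\le\tfrac1{48},\qquad 8p\le\lambda. \tag{1}$$
The parameter $L$ controls the two counts in our analysis.

**Lemma 4.** (a) The tuples in $\mathcal C$ have at most $e^{2ML}/10$ distinct restrictions to any set of at most $2n$ points.

(b) There are at most $e^{ML}$ ways to choose, for every $i\in[k]$, a multiset of $m_i$ elements from a set of size $2n+1$.

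### 3.1 Initial Solution

One round is specified by a public *rule*. A rule consists of a loss $\ell(c,z)\in[0,1]$ and weights $a_1(c,z),\dots,a_k(c,z)\ge0$ with sum at most $1$. For $z=(x,y)$, these quantities may depend on $c$ only through $c(x)$. The weight $a_i(c,z)$ says how useful $z$ is for learning part $i$ if the target is $c$. Let $\ell_S(c)=\sum_j\ell(c,z_j)$.

We give each example a *tag*. The tag $(i,b)\in[k]\times\{0,1\}$ sends it to learner $i$ with label $b$, and the tag $\bot$ leaves it unused. A tagging $\sigma=(\sigma_1,\dots,\sigma_n)$ thus defines $k$ disjoint *cells*
$$S_i(\sigma)=\big((x_j,b) : \sigma_j=(i,b)\big).$$
We call $\sigma$ *consistent* if each cell $S_i(\sigma)$ is labeled by some member of $\mathcal H_i$.

Given $\sigma$, the **learning step** does the following independently for each $i$.

1. If $S_i(\sigma)$ has fewer than $m_i$ examples, pad it to length $m_i$ with copies of a fixed dummy example.
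2. Draw $m_i$ examples from the result, uniformly and with replacement.
3. Run $\mathcal A_i$ on them to obtain $h_i$.

If we knew the target $c$, we would tag the examples independently according to
$$P_c((i,b)\mid z)=p\,a_i(c,z)\,\mathbf 1[b=c_i(x)],\qquad P_c(\bot\mid z)=1-p\sum_ia_i(c,z).$$
Since $c$ is unknown, the relabeling method [3] would keep one representative of each restriction of $\mathcal C$ to the sample. It would choose a representative with probability proportional to $e^{-p\ell_S(c)}$ and tag according to that choice.

The obstacle is that the set of representatives depends on the data. For one binary class, a new point splits each restriction into at most two, which costs a constant in privacy. For $k$ classes, it can split a restriction into $2^k$, and the same analysis gives a privacy loss of order $k$.

### 3.2 Private Sampling Improvement

We now sample the tagging directly, without selecting a tuple. Fix a data-independent well-ordering of $\mathcal C$. For $J\subseteq[n]$, let $\mathcal C_J$ contain the first tuple with each possible restriction to $(x_j)_{j\in J}$. A tuple that is first in its class remains first when that class is split, so
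$$J\subseteq J'\quad\Longrightarrow\quad\mathcal C_J\subseteq\mathcal C_{J'}. \tag{2}$$
Next, we mix in a small amount of noise so that every tag has positive probability:
$$Q_c(\cdot\mid z)=(1-\theta)P_c(\cdot\mid z)+\theta\cdot\mathrm{Uniform}([k]\times\{0,1\}).$$
By (1), $Q_c(\bot\mid z)\ge1-2p\ge e^{-4p}$. Let
$$F_c(\sigma)=\prod_{j=1}^n e^{-p\ell(c,z_j)}Q_c(\sigma_j\mid z_j).$$
Apart from the noise, the initial solution gives $\sigma$ the weight $\sum_{c\in\mathcal C_{[n]}}F_c(\sigma)$. We replace this weight by
$$w_S(\sigma)=\mathbf 1[\sigma\text{ is consistent}]\cdot\min_{J\subseteq[n]}\ e^{\lambda(n-|J|)}\sum_{c\in\mathcal C_J}F_c(\sigma). \tag{3}$$
The minimum can disregard the splits created by any one example at the price of a factor $e^\lambda$. The tagging with every tag equal to $\bot$ has positive weight, so $w_S$ can be normalized.

The procedure *Round* draws $\sigma$ with probability proportional to $w_S(\sigma)$, runs the learning step, and releases $h=(h_1,\dots,h_k)$. It does not release $\sigma$.

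We first show that an example has little effect on the tags of the others, and that it is rarely used even when those tags are known.

**Lemma 5.** Let $S,S'$ differ only in position $j$, and let $\tau$ be a tagging of the other positions. Then
$$\Pr_S[\sigma_{-j}=\tau]\le e^{4\lambda}\Pr_{S'}[\sigma_{-j}=\tau].$$
If $\tau$ has positive probability, then $\Pr_S[\sigma_j=\bot\mid\sigma_{-j}=\tau]\ge1-2p$.

*Proof.* Define $w^-(\tau)$ by (3) with position $j$ deleted and $p,\theta,\lambda$ unchanged. Thus its minimum ranges over $J\subseteq[n]\setminus\{j\}$, with factor $e^{\lambda(n-1-|J|)}$. This quantity is the same for $S$ and $S'$. If $\tau$ is inconsistent, all its extensions have weight zero. We therefore assume that $\tau$ is consistent, in which case $(\tau,\bot)$ is also consistent.

Use the set $J$ that attains $w^-(\tau)$ to bound $w_S(\tau,t)$ for every tag $t$. Since $\sum_t e^{-p\ell(c,z_j)}Q_c(t\mid z_j)\le1$, we get
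$$\sum_t w_S(\tau,t)\le e^\lambda w^-(\tau).$$
In the other direction, every $J\subseteq[n]$ satisfies $n-|J|\ge n-1-|J\setminus\{j\}|$ and, by (2), $\mathcal C_J\supseteq\mathcal C_{J\setminus\{j\}}$. Hence
$$w_S(\tau,\bot)\ge e^{-5p}w^-(\tau)\ge e^{-\lambda}w^-(\tau).$$
The total weight of $\tau$ is therefore within a factor $e^{\lambda}$ of $w^-(\tau)$ under both samples. Normalizing proves the first claim.

For the second, use the set $J$ that attains $w_S(\tau,\bot)$ to bound every $w_S(\tau,t)$. Each $c$ satisfies $\sum_tQ_c(t\mid z_j)=1\le Q_c(\bot\mid z_j)/(1-2p)$. It follows that $\sum_tw_S(\tau,t)\le w_S(\tau,\bot)/(1-2p)$. $\square$

Because the cells are disjoint, a used example reaches only one base learner. This gives privacy.

**Lemma 6.** For every rule, Round is $(6\lambda,2\lambda\delta)$-DP.

*Proof.* Fix an event $E$ and neighbors $S,S'$ that differ in position $j$. Let $q_S(\tau)$ be the probability of $E$ given $\sigma_{-j}=\tau$. Let $q_0(\tau)$ be its probability given $\sigma=(\tau,\bot)$, which is the same for $S$ and $S'$.

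Changing tag $j$ from $\bot$ to $(i,b)$ affects only cell $i$. It either replaces a dummy or adds an example to a cell of size at least $m_i$. In both cases, the distribution of one draw moves by at most $1/m_i$ in total variation. We condition on the outputs of the other learners and apply Lemma 2. The probability of $E$ after the change is at most $e^{e-1}(q_0+\delta)\le6(q_0+\delta)$.

The second claim of Lemma 5 now gives $q_S\le(1+12p)q_0+12p\delta$ and $q_{S'}\ge e^{-4p}q_0$. By (1),
$$q_S(\tau)\le e^{2\lambda}q_{S'}(\tau)+2\lambda\delta .$$
Averaging over $\tau$ and applying the first claim of Lemma 5 completes the proof. $\square$

It remains to check that taking the minimum has not destroyed accuracy. The minimum only lowers weights, so the main task is to show that enough total weight remains.

**Lemma 7.** The normalizer $Z=\sum_\sigma w_S(\sigma)$ satisfies
$$Z\ge\exp\Big(-p\min_{c\in\mathcal C}\ell_S(c)-3ML^2\Big).$$

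*Proof sketch (full proof in Appendix A).* Draw tags from $P_{c^*}$, where $c^*$ minimizes $\ell_S$. For every $J$, some tuple in $\mathcal C_J$ agrees with $c^*$ on $J$. Only about a $p$ fraction of the examples on which the two tuples disagree are used, and each used disagreement costs a factor of at most $e^L$. Since $\lambda=4pL$, the factor $e^{\lambda(n-|J|)}$ pays for them. $\square$

To state the accuracy guarantee, define the total weight and the weight of the mistakes by
$$W(c)=\sum_{j,i}a_i(c,z_j),\qquad R(c,h)=\sum_{j,i}a_i(c,z_j)\,\mathbf 1[h_i(x_j)\ne c_i(x_j)].$$

**Lemma 8.** For every sample and rule, the output $h$ of Round satisfies
$$\mathbb E\min_{c\in\mathcal C}\Big[\ell_S(c)+\frac{R(c,h)}2-\frac{W(c)}{50}\Big]\le\min_{c\in\mathcal C}\ell_S(c)+\frac{5ML^2}{p}.$$

*Proof sketch (full proof in Appendix A).* The base learners are accurate on their cells. Once their coins are fixed, they have at most $e^{ML}$ possible outputs. Under independent tagging, an exponential moment bound therefore transfers accuracy on the cells to accuracy on the weighted sample. Lemma 7 carries this bound over to the weights $w_S$. $\square$

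### 3.3 Boosting Improvement

Lemma 8 says that $h$ is a weak approximation of some tuple with low loss. That tuple is unknown, and it may change from round to round. We therefore maintain boosting weights for every tuple at once, and include the boosting potential in the loss.

Let $h^t$ be the output of round $t$. For $c\in\mathcal C$ and $x\in\mathcal X$, define
$$u_i^0(c,x)=\frac\theta k,\qquad u_i^t(c,x)=u_i^{t-1}(c,x)\cdot\begin{cases}1/2&\text{if }h_i^t(x)=c_i(x),\\ 8&\text{otherwise.}\end{cases}$$
The pair $(c,x)$ is *retired at time $t$* if $\sum_iu_i^s(c,x)\ge1$ for some $s\le t$. For a retired pair, set $\Psi^t(c,x)=1$ and $a_i^t(c,z)=0$. For any other pair, set $\Psi^t(c,x)=\sum_iu_i^t(c,x)$ and $a_i^t(c,z)=u_i^t(c,x)$. Finally, let
$$\ell^t(c,z)=\frac{\mathbf 1[G(c(x))\ne y]+\Psi^t(c,x)}{16}.$$
Then $(\ell^t,a^t)$ is a rule, and it is determined by the released outputs $h^1,\dots,h^t$.

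> **Algorithm 1: Pseudocode for JointBoost**
>
> **Input:** sample $S$, function $G$, base learners $\mathcal A_1,\dots,\mathcal A_k$, privacy parameter $\varepsilon$
>
> 1. For $t=1,\dots,T$:
>    1. Form the rule $(\ell^{t-1},a^{t-1})$ from $h^1,\dots,h^{t-1}$.
>    2. Draw a tagging $\sigma$ with probability proportional to (3).
>    3. Run the learning step on $\sigma$ to obtain $h^t$.
> 2. For each $i$, let $f_i$ be the majority vote of $h_i^1,\dots,h_i^T$.
> 3. Output $G\circ f$, where $f=(f_1,\dots,f_k)$.

Let $\mathrm{OPT}_S=\min_c\mathrm{mist}_S(G\circ c)$, and let $\mathrm{dis}_S(f,c)$ count the positions $j$ at which the vectors $f(x_j)$ and $c(x_j)$ differ. The next lemma shows that $f$ is close on the sample to a nearly optimal tuple.

**Lemma 9.** For every sample $S$, the quantity
$$\Delta=\min_{c\in\mathcal C}\big[\mathrm{mist}_S(G\circ c)-\mathrm{OPT}_S+\mathrm{dis}_S(f,c)\big]$$
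satisfies $\mathbb E\Delta\le8000\,ML^5/\varepsilon$.

*Proof.* For every $c$ and $z=(x,y)$,
$$\Psi^t(c,x)\le\Psi^{t-1}(c,x)+\sum_ia_i^{t-1}(c,z)\Big(\tfrac{15}2\mathbf 1[h_i^t(x)\ne c_i(x)]-\tfrac12\Big).$$
Indeed, if the pair is retired at time $t-1$, both sides equal $1$. Otherwise, the right side is $\sum_iu_i^t$ and the left side is $\min\{1,\sum_iu_i^t\}$.

Summing over the sample and dividing by $16$ gives
$$\ell_S^t(c)\le\ell_S^{t-1}(c)+\frac{R(c,h^t)}2-\frac{W(c)}{50},$$
where $R$ and $W$ use the weights $a^{t-1}$. By Lemma 8, applied conditionally on the earlier rounds, each round increases $\mathbb E\min_c\ell_S^t(c)$ by at most $5ML^2/p$. Initially, $16\min_c\ell_S^0(c)=\mathrm{OPT}_S+M$.

If $f_i(x)\ne c_i(x)$ for some $i$, then $h_i^t(x)\ne c_i(x)$ in at least half of the rounds. In that case $u_i^T(c,x)\ge2^T\theta/k\ge1$, so $\Psi^T(c,x)=1$. Hence $\mathrm{OPT}_S+\Delta\le16\min_c\ell_S^T(c)$, and
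$$\mathbb E\Delta\le M+\frac{80\,TML^2}{p}=M+\frac{1920\,T^2ML^3}{\varepsilon}\le\frac{8000\,ML^5}{\varepsilon}.\qquad\square$$

We can now state the main result.

**Theorem 1.** There is a universal constant $C$ with the following property. Let $\mathcal H_1,\dots,\mathcal H_k$ have base learners that use $M$ examples in total. Let $G:\{0,1\}^k\to\{0,1\}$, let $\alpha,\varepsilon\in(0,1]$, and suppose that
$$n\ge\frac{CM}{\alpha\varepsilon}\ln^5\frac{ek}{\alpha\varepsilon}.$$

(a) JointBoost is an $(\varepsilon,\varepsilon\delta)$-DP $\alpha$-learner for $G(\mathcal H_1,\dots,\mathcal H_k)$.

(b) Suppose also that $n\ge Cd/\alpha^2$, where $d$ is the VC dimension of $G(\mathcal H_1,\dots,\mathcal H_k)$. Then, on $n$ i.i.d. examples from any distribution $\mathcal D$,
$$\mathbb E\Big[\Big(\mathrm{err}_{\mathcal D}(G\circ f)-\inf_{c\in\mathcal C}\mathrm{err}_{\mathcal D}(G\circ c)\Big)_+\Big]\le\alpha.$$

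*Proof sketch (full proof in Appendix A).* Privacy follows by composing $T$ rounds. Given the coins of the base learners, $f$ is determined by at most $TM$ relabeled examples. Its agreement with the tuple from Lemma 9 therefore generalizes. $\square$

**High probability.** Markov's inequality turns either guarantee into one that holds with constant probability. The usual method of repeating on disjoint samples and privately selecting among the results gives failure probability $\beta$, using $O(\log(1/\beta))$ repetitions and a validation sample.

**Proper learning.** JointBoost is proper when the base learners are proper and each $\mathcal H_i$ is closed under majority votes of odd size. Thresholds on an ordered set have this closure property.

## 4 Lower Bound

A VC dimension argument already shows that the sample size must sometimes grow linearly in $k$. The next theorem shows that the full private cost of each part must be paid, even when that cost is much larger than its VC dimension.

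**Theorem 2.** Let $\mathcal X$ be finite, and let $\mathcal X_1,\dots,\mathcal X_k$ be disjoint subsets that do not cover it. Let each $\mathcal H_i$ be a class of at least two functions that vanish outside $\mathcal X_i$. Let $\delta\le1/200$, and let $m_i$ be the least number of examples used by a base learner for $\mathcal H_i$. For $0<\alpha\le1/600$ and $0<\varepsilon\le1$, every $(\varepsilon,\varepsilon\delta)$-DP $\alpha$-learner for $\mathrm{OR}(\mathcal H_1,\dots,\mathcal H_k)$ uses more than
$$\frac{m_1+\dots+m_k}{3600\,\alpha\varepsilon}$$
examples.

*Proof sketch (full proof in Appendix A).* Draw $m_i-1$ examples from a hard distribution for each part. Pool them, and give the pool total mass $600\alpha$. A learner for the disjunction must fit the examples of some part. If it uses too few draws from the pool, Lemma 2 turns it into a base learner for that part that uses only $m_i-1$ examples. $\square$

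The privacy parameters in Theorems 1 and 2 are the same. Together, the theorems determine the sample complexity of every such disjunction up to a factor $O(\log^5(ek/(\alpha\varepsilon)))$.

## 5 Decision Trees

Let $m_{\mathrm{thr}}$ be the number of examples used by a base learner for thresholds on $[N]$. For $\delta>0$, Cohen et al. [7] show that $m_{\mathrm{thr}}$ can be taken to be $\log^*N$ times a polylogarithmic factor in $\log^*N$ and $1/\delta$.

**Corollary 1.** Decision trees on $[N]^r$ with at most $s$ internal nodes, each comparing one coordinate with a threshold, have an $(\varepsilon,\varepsilon\delta)$-DP improper $\alpha$-learner that uses
$$O\!\left(\frac{s\,(m_{\mathrm{thr}}+\log 2r)}{\alpha\varepsilon}\log^5\frac{es}{\alpha\varepsilon}\right)$$
examples.

*Proof.* We first construct a base learner for the class of single comparisons, which has VC dimension $O(\log2r)$. Take $O(\log2r)$ examples and score each coordinate by the number of mistakes of its best threshold. This score has sensitivity $1$ and minimum $0$. The $1$-DP exponential mechanism [19] therefore selects a coordinate with expected score $O(\log2r)$, independently of the sample size. By Lemma 3(b), a large enough constant in the sample size makes the expected population error of the best threshold on that coordinate at most $1/200$.

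Now apply Theorem 1(b) to that coordinate with $k=1$, $\varepsilon=1$, and $\alpha=1/200$, using $O(m_{\mathrm{thr}})$ fresh examples. The two stages use disjoint data, so together they form a base learner.

The shape and leaf labels of a tree can be encoded in $O(s)$ bits. Represent each bit by the class of the two constant functions, for which the exponential mechanism is a base learner with $O(1)$ examples. Every tree is then the same fixed Boolean function of $s$ comparisons and $O(s)$ constants. Theorem 1(a) completes the proof. $\square$

For comparison, the generic bound for finite classes [16] scales as $s\log(rN)$, and the closure bound of [15] scales as $s^{5/2}$.

## 6 Future Directions

We have shown that the cost of approximately private learning is subadditive under Boolean combination, up to logarithmic factors, and that this bound is tight for disjoint supports. Three questions remain. The first is whether proper base learners always yield a proper learner at the same cost. The second is the correct power of the logarithm, which we have not optimized. The third is whether the weights (3), or others that satisfy Lemmas 5 and 8, can be sampled efficiently given an optimization oracle for the combined class.

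## A Full Proofs

We begin with the resampling and counting lemmas.

**Proof of Lemma 2.** Change the distribution of one position at a time from $\mu'$ to $\mu$. For the current position, let $q(z)$ be the probability of $E$ when that position holds $z$, averaged over the other positions. Privacy gives $\sup q\le e^\varepsilon\inf q+\delta$. Hence
$$\mathbb E_\mu q-\mathbb E_{\mu'}q\le\rho(\sup q-\inf q)\le\rho(e^\varepsilon-1)\,\mathbb E_{\mu'}q+\rho\delta .$$
Each change thus multiplies the probability by at most $e^{\rho(e^\varepsilon-1)}$ and then adds at most $\rho\delta$. Applying this $m$ times proves the lemma. $\square$

**Proof of Lemma 4.** Concavity of the logarithm gives $\sum_i m_i\ln(1/m_i)\le M\ln(k/M)$. Thus, for every $b>0$,
$$\prod_i(b/m_i)^{m_i}\le(bk/M)^M. \tag{4}$$

(a) Suppose that $\mathcal H_i$ shattered $2m_i$ points. Under the uniform distribution on those points and a uniformly random labeling, any learner with $m_i$ examples would have expected error at least $1/4$. So $\mathcal H_i$ has VC dimension less than $2m_i$. By Sauer's lemma, it has at most $(en/m_i)^{2m_i}$ restrictions to $2n$ points. By (4), the product of these bounds is at most
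$$(ekn/M)^{2M}=(e/9)^{2M}e^{2ML}\le e^{2ML}/10 .$$

(b) The number of choices for $i$ is $\binom{2n+m_i}{m_i}\le(3en/m_i)^{m_i}\le(9n/m_i)^{m_i}$. Now apply (4). $\square$

Next, we bound the weight that survives the minimum in (3).

**Proof of Lemma 7.** Let $c^*$ minimize $\ell_S$, which takes finitely many values. Draw $\sigma$ from
$$P(\sigma)=\prod_jP_{c^*}(\sigma_j\mid z_j).$$
Every tagging in the support of $P$ is consistent. Let $B=\{j:\sigma_j\ne\bot\}$, and for $c\in\mathcal C_{[n]}$ let $K_c=\{j:c(x_j)\ne c^*(x_j)\}$.

Each position belongs to $B$ independently with probability at most $p$, so $\mathbb E\,e^{|B\cap K_c|}\le e^{2p|K_c|}$. By Markov's inequality and Lemma 4(a), with probability at least $9/10$,
$$|B\cap K_c|\le2p|K_c|+2ML\qquad\text{for all }c\in\mathcal C_{[n]}. \tag{5}$$

Fix a tagging in the support of $P$ that satisfies (5), and fix any $J\subseteq[n]$. Let $c\in\mathcal C_J$ agree with $c^*$ on $(x_j)_{j\in J}$. Then $|K_c|\le n-|J|$, and $c\in\mathcal C_{[n]}$ by (2). We compare the factors at each position.

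- If $j\notin K_c$, the rule takes the same values for $c$ and $c^*$. Hence $Q_c(\sigma_j\mid z_j)\ge(1-\theta)P_{c^*}(\sigma_j\mid z_j)$.
- If $j\in K_c\setminus B$, then $Q_c(\sigma_j\mid z_j)\ge(1-\theta)(1-p)\ge(1-\theta)e^{-2p}$.
- If $j\in K_c\cap B$, then $Q_c(\sigma_j\mid z_j)\ge\theta/(2k)\ge e^{-L}$.

In addition, $\ell_S(c)\le\ell_S(c^*)+|K_c|$. Multiplying these bounds gives
$$e^{\lambda(n-|J|)}F_c(\sigma)\ge(1-\theta)^ne^{-p\ell_S(c^*)}P(\sigma)\exp\big((\lambda-3p)|K_c|-L|B\cap K_c|\big).$$
By (5) and $\lambda=4pL$, the last exponent is at least
$$(2L-3)\,p\,|K_c|-2ML^2\ge-2ML^2 .$$
Since $J$ was arbitrary,
$$w_S(\sigma)\ge(1-\theta)^ne^{-p\ell_S(c^*)-2ML^2}P(\sigma).$$
We sum over the taggings that satisfy (5) and use $(1-\theta)^n\ge e^{-2M}$. Since $L\ge2$, this gives
$$Z\ge\tfrac9{10}\,e^{-p\ell_S(c^*)-2ML^2-2M}\ge e^{-p\ell_S(c^*)-3ML^2}.\qquad\square$$

For the next two proofs, we implement the learning step in an equivalent way. Each draw is an element of $([n]\times\{0,1\})\cup\{\text{dummy}\}$. We sort the $m_i$ draws and apply a uniformly random permutation before calling $\mathcal A_i$. This does not change the distribution of its input.

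Let $\omega$ consist of these permutations and the coins of the base learners. It is independent of the sample and of the tagging in that round. Given $\omega$ and $S$, the output of the round is determined by the $k$ multisets of draws, which we call its *description*. By Lemma 4(b), there are at most $e^{ML}$ descriptions.

**Proof of Lemma 8.** Let $\eta=1/100$. Let $|\sigma|$ be the number of tags other than $\bot$, and let $\mathrm{miss}(\sigma,h)$ count the positions $j$ whose tag $(i,b)$ has $h_i(x_j)\ne b$. Define
$$Y(\sigma,h)=\eta|\sigma|-\mathrm{miss}(\sigma,h).$$

*Accuracy on the cells.* Condition on the tagging $\sigma$ drawn by Round, which is consistent. If cell $i$ has at least $m_i$ examples, the uniform distribution on it is realizable by $\mathcal H_i$. The expected number of mistakes of $h_i$ on the cell is then at most $\eta|S_i(\sigma)|$. Otherwise, the cell contributes fewer than $m_i$ mistakes. Thus the output of Round satisfies
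$$\mathbb E\,Y(\sigma,h)\ge-M. \tag{6}$$

*Independent tags.* Now fix a tuple $c$ and a tuple of classifiers $h$. Let $Y_j$, $W_j$, and $R_j$ be the contributions of position $j$ to $Y$, $W(c)$, and $R(c,h)$. Under $P_c(\cdot\mid z_j)$, we have $Y_j=\eta$ with probability $p(W_j-R_j)$, $Y_j=\eta-1$ with probability $pR_j$, and $Y_j=0$ otherwise. Therefore, under $Q_c(\cdot\mid z_j)$,
$$\begin{aligned}
\mathbb E\,e^{Y_j}&\le1+(1-\theta)\,p\big[(e^\eta-1)W_j-e^\eta(1-e^{-1})R_j\big]+\theta(e^\eta-1)\\
&\le\exp\Big(p\Big(\frac{W_j}{50}-\frac{R_j}2\Big)+\theta\Big).
\end{aligned}$$
The second inequality uses $e^\eta-1\le1/50$ and $(1-\theta)(1-e^{-1})\ge1/2$. Write
$$\Phi(c,h)=\ell_S(c)+\frac{R(c,h)}2-\frac{W(c)}{50}.$$
Multiplying over positions and using $n\theta=M$ gives
$$\sum_\sigma F_c(\sigma)\,e^{p\Phi(c,h)+Y(\sigma,h)}\le e^M. \tag{7}$$

*The actual tags.* Let $U(\sigma,h)=p\min_{c\in\mathcal C}\Phi(c,h)+Y(\sigma,h)$. Fix $\omega$, and let $\mathcal O_\omega$ be the set of at most $e^{ML}$ possible outputs. Taking $J=[n]$ in (3) shows that $w_S(\sigma)\le\sum_{c\in\mathcal C_{[n]}}F_c(\sigma)$. For the tagging and output produced by Round, we obtain
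$$\begin{aligned}
\mathbb E\big[e^{U}\mid\omega\big]&\le\frac1Z\sum_{h\in\mathcal O_\omega}\sum_\sigma w_S(\sigma)\,e^{U(\sigma,h)}\\
&\le\frac1Z\sum_{h\in\mathcal O_\omega}\ \sum_{c\in\mathcal C_{[n]}}\ \sum_\sigma F_c(\sigma)\,e^{p\Phi(c,h)+Y(\sigma,h)}\le\frac{e^{3ML+M}}Z .
\end{aligned}$$
The last step uses (7) and Lemma 4(a). Averaging over $\omega$ and applying Jensen's inequality and Lemma 7 gives
$$\mathbb E\,U\le p\min_c\ell_S(c)+3ML^2+3ML+M .$$
Together with (6) and $L\ge2$, this yields
$$p\,\mathbb E\min_c\Phi(c,h)\le p\min_c\ell_S(c)+3ML^2+3ML+2M\le p\min_c\ell_S(c)+5ML^2.\qquad\square$$

We now pass from the sample to the population.

**Proof of Theorem 1.**

*Sample size.* Let $b=\ln(ek/(\alpha\varepsilon))\ge1$. When $n/M=Cb^5/(\alpha\varepsilon)$, we have $L\le(6+\ln 9C)\,b$. Moreover, $L^5/n$ decreases in $n$ once $L\ge5$. Thus, for sufficiently large $C$, every admissible $n$ satisfies
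$$\frac{ML^5}{\varepsilon n}\le\frac{(6+\ln9C)^5}{C}\,\alpha. \tag{8}$$
The coefficient of $\alpha$ tends to zero as $C$ grows. In particular, the assumption $n\ge48ML^2/\varepsilon$ of Section 3 holds.

*Privacy.* Each rule depends only on earlier outputs. By Lemmas 1 and 6, the sequence $h^1,\dots,h^T$ is $(6\lambda T,2\lambda T\delta)$-DP, and hence $(\varepsilon,\varepsilon\delta)$-DP. The final classifier is a function of this sequence.

*Generalization.* Let $\hat c$ attain the minimum in Lemma 9. Both $\mathrm{mist}_S(G\circ\hat c)-\mathrm{OPT}_S$ and $\mathrm{dis}_S(f,\hat c)$ are nonnegative, so each is at most $\Delta$.

Fix the coins $\omega$ of all $T$ rounds, which are independent of $S$. There are at most $e^{TML}$ sequences of descriptions. Each fixed sequence defines a tuple $f$ that depends on at most $TM\le n/2$ specified positions of $S$. The remaining examples, of which there are at least $n/2$, are i.i.d. and independent of that tuple.

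Apply Lemma 3(a) to these examples and to the sets $\{x:G(f(x))\ne G(c(x))\}$ for $c\in\mathcal C$, with $\beta=\theta e^{-TML}$. By Lemma 4(a), the logarithm in that bound is at most $2ML+TML+L\le4ML^2$. A union bound over sequences shows that, with probability at least $1-\theta$, the tuple $f$ actually produced satisfies
$$\Pr_{x\sim\mathcal D}[G(f(x))\ne G(c(x))]\le\frac{4\,\mathrm{dis}_S(f,c)+32ML^2}{n}\qquad\text{for all }c\in\mathcal C.$$
Taking $c=\hat c$ and using Lemma 9 gives
$$\mathbb E\Pr_{x\sim\mathcal D}[G(f(x))\ne G(\hat c(x))]\le\frac{4\,\mathbb E\Delta+32ML^2}{n}+\theta=O\Big(\frac{ML^5}{\varepsilon n}\Big). \tag{9}$$

*Realizable case.* Here $\mathrm{OPT}_S=0$ almost surely. Apply Lemma 3(a) to the error sets of the classifiers $G\circ c$, with $\beta=\theta$. This gives
$$\mathbb E\,\mathrm{err}_{\mathcal D}(G\circ\hat c)\le\frac{2\,\mathbb E\Delta+4(2ML+L)}{n}+\theta=O\Big(\frac{ML^5}{\varepsilon n}\Big).$$
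Adding (9) and applying (8) proves (a).

*Agnostic case.* Let $\mathrm{opt}=\inf_c\mathrm{err}_{\mathcal D}(G\circ c)$. The error sets have VC dimension $d$, and $\mathbb E\,\mathrm{OPT}_S\le n\cdot\mathrm{opt}$. By Lemma 3(b),
$$\mathbb E\big[\mathrm{err}_{\mathcal D}(G\circ\hat c)-\mathrm{opt}\big]\le\frac{\mathbb E\Delta}{n}+O\big(\sqrt{d/n}\big).$$
The quantity inside this expectation is nonnegative, so
$$\big(\mathrm{err}_{\mathcal D}(G\circ f)-\mathrm{opt}\big)_+\le\mathrm{err}_{\mathcal D}(G\circ\hat c)-\mathrm{opt}+\Pr_{x\sim\mathcal D}[G(f(x))\ne G(\hat c(x))].$$
Taking expectations and using (8), (9), and $n\ge Cd/\alpha^2$ proves (b). $\square$

Finally, we prove the lower bound.

**Proof of Theorem 2.** Each $m_i$ is finite because $\mathcal H_i$ is finite [16]. We also have $m_i\ge2$. To see this, take a point on which two members of $\mathcal H_i$ disagree. A base learner given one example at that point must reproduce either label with probability at least $0.99$. Privacy would then require $0.99\le0.01e+\delta$, which is false. Let $s_i=m_i-1$, $s=\sum_is_i$, and $M=\sum_i m_i$, so that $s\ge M/2$.

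*Hard distributions.* The $(1,\delta)$-DP algorithms that map $s_i$ examples to a classifier on $\mathcal X$ form a compact convex polytope. For each realizable distribution, expected error is a linear function on this polytope. By the definition of $m_i$, no algorithm makes all these functions at most $1/100$. By compactness, this remains true for some finite collection of distributions. The minimax theorem then gives a prior $\Pi_i$ on that collection under which every algorithm in the polytope has expected error greater than $1/100$.

*The reduction.* Suppose that $\mathcal B$ is an $(\varepsilon,\varepsilon\delta)$-DP $\alpha$-learner for the disjunction that uses $n\le M/(3600\alpha\varepsilon)$ examples. Let $\gamma=600\alpha\le1$, so that $n\le s/(3\gamma\varepsilon)$. Fix a point $x_\circ$ outside every $\mathcal X_i$.

Independently for each $i$, draw $\mathcal D_i\sim\Pi_i$ and $S^{(i)}\sim\mathcal D_i^{s_i}$. Form a pool of $s$ examples from these samples, replacing each example of $S^{(i)}$ that lies outside $\mathcal X_i$ by $(x_\circ,0)$. Let $\widehat{\mathcal D}$ return a uniform example from the pool with probability $\gamma$, and $(x_\circ,0)$ otherwise. Since the supports are disjoint, $\widehat{\mathcal D}$ is realizable by the disjunction.

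Run $\mathcal B$ on $n$ draws from $\widehat{\mathcal D}$ to obtain $g$. Its expected fraction of mistakes on the pool is at most $\alpha/\gamma=1/600$. Hence there is a fixed index $i$ for which its expected fraction of mistakes on the part of the pool coming from $S^{(i)}$ is at most $1/600$.

Define an algorithm $\mathcal A$ that takes $S^{(i)}$ as input, generates the other samples itself, runs this experiment, and outputs $g\cdot\mathbf 1_{\mathcal X_i}$. This output is correct on the examples of $S^{(i)}$ outside $\mathcal X_i$. Its expected empirical error on $S^{(i)}$ is therefore at most $1/600$.

*The contradiction.* Changing one input example moves $\widehat{\mathcal D}$ by at most $\gamma/s$ in total variation. We have
$$\frac{n\gamma}{s}(e^\varepsilon-1)\le\frac23,\qquad e^{2/3}\cdot\frac{n\gamma}{s}\cdot\varepsilon\delta\le\delta .$$
By Lemma 2, $\mathcal A$ is $(1,\delta)$-DP.

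Let $z'$ be a fresh example from $\mathcal D_i$. Compare the run of $\mathcal A$ on $S^{(i)}$ with the run in which $z'$ replaces a uniformly random input example. In the second run, the probability of a mistake on $z'$ equals the expected empirical error. Privacy therefore gives
$$\mathbb E\,\mathrm{err}_{\mathcal D_i}\big(\mathcal A(S^{(i)})\big)\le\frac e{600}+\delta<\frac1{100}.$$
This contradicts the choice of $\Pi_i$. $\square$
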